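# Growing Inertia Replaces Continuity in a Relaxed Tseng Method for Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether inertia can remove the continuity assumption from Tseng's splitting method with linesearch. We show that it can, once the update and the linesearch test are relaxed with a weight tied to the inertial parameter. The forward operator may be any maximally monotone operator on a Hilbert space that is defined everywhere and bounded on bounded sets. It is evaluated through an arbitrary selection. For nondecreasing inertial parameters $\alpha_n\ge10$ with increments at most one, the iterates converge weakly to a solution of every solvable problem if and only if $\alpha_n\to\infty$. A constant parameter $\alpha$ leaves a worst-case residual of order $\alpha^{-1/2}$. On sharp problems the convergence is linear when $\alpha$ exceeds a fixed multiple of the squared condition number, and this order is necessary. Logarithmic inertia gives the rate $\exp(-cn/\ln n)$ on sharp problems without using any constant of the problem. Under a linear growth condition, the convergence results also hold without a linesearch.

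**Keywords** Variational inclusion · Inertial method · Discontinuous operator · Linesearch

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $A,B$ be maximally monotone operators on a real Hilbert space $\mathcal H$. Tseng's forward-backward-forward method [19] is a standard tool for the variational inclusion

$$\text{find } x^*\in\mathcal H \text{ such that } 0\in Ax^*+Bx^* \tag{VI}$$

when $B$ is single-valued and Lipschitz continuous. Following the inertial approach of Alvarez and Attouch [1], Boţ and Csetnek [3] extended it to

$$\begin{cases}p_n=J_{\lambda_nA}\big(x_n-\lambda_nBx_n+\alpha_1(x_n-x_{n-1})\big),\\ x_{n+1}=p_n+\lambda_n(Bx_n-Bp_n)+\alpha_2(x_n-x_{n-1}),\end{cases}\tag{1.1}$$

where $J_A=(I+A)^{-1}$. Cholamjiak, Hieu and Muu [7] showed that the Lipschitz constant need not be known. Their first algorithm backtracks until

$$\lambda_n\|Bx_n-Bp_n\|\le\mu\|x_n-p_n\|, \tag{1.2}$$

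and their second one updates the stepsize directly from these two norms.

The test (1.2) has a feature that seems not to have been used. The inertial term enters the argument of the resolvent, but not the argument of $B$ in the first forward step. Suppose that $A$ has full domain and $\alpha_1(x_n-x_{n-1})\ne0$. As the trial stepsize tends to zero, the trial point tends to $x_n+\alpha_1(x_n-x_{n-1})\neq x_n$. The linesearch therefore stops for every locally bounded $B$, continuous or not. This suggests a question: *can inertia also replace continuity in the convergence theorem, and how much inertia is needed?*

Recent linesearch methods for (VI) dispense with Lipschitz continuity but retain continuity [13, 18]. The analysis of adaptive proximal gradient methods in [14] covers Hölder gradients and leaves the nonsmooth case open. For set-valued operators, classical methods use prescribed vanishing stepsizes, with averaging [15] or regularization [5], or else build bundles [6]. For sharp convex minimization, linear rates are known when a bound on the initial distance is available [9, 12], and there are parameter-free methods that use function values [11, 16]. A general inclusion has no function values to compare.

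In this paper, we answer the question for a relaxed form of (1.1)–(1.2) with $\alpha_2=0$. Some modification is needed, since the original method can stall on a polyhedral problem in the plane (Remark 6.3). The relaxation makes room for arbitrarily large inertial parameters, which we denote by $\alpha_n$. We assume that (VI) is solvable, that $B$ is defined everywhere and bounded on bounded sets, and that $10\le\alpha_n\le\alpha_{n+1}\le\alpha_n+1$. The results are as follows.

- The iterates converge weakly to a solution on all such problems exactly when $\alpha_n\to\infty$. A constant parameter $\alpha$ leaves a residual of order at most $\alpha^{-1/2}$, and this order is attained (Theorem 3.6 and Proposition 6.1).
- Suppose that $A+B$ is sharp with modulus $\sigma$, and let $M$ measure the oscillation of $B$ near the iterates. A constant parameter of order $(M/\sigma)^2$ gives linear convergence, and this order cannot be lowered. If $\alpha_n\to\infty$, the error is $O(\exp(-\frac1{66}\sum_{k\le n}(\alpha_k+2)^{-1}))$. Every subexponential rate can thus be reached without knowing $\sigma$, $M$ or the distance to a solution (Theorem 3.7).
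- If $B$ grows at most linearly, the linesearch can be dropped (Theorem 4.3).

Several ingredients come from earlier work. Inertia and relaxation were combined for Tseng's method in [4]. Written in two variables, our iteration is a discrete relative of the heavy anchor dynamics of Gadjov and Pavel [8], and our energy contains their Lyapunov function. The averaged test follows the idea of Zhang and Hager [20]. Stepsizes proportional to a travelled distance appear in [10]. The main new step is to show that large inertia keeps such stepsizes from collapsing away from the solution set.

Sect. 2 collects auxiliary facts. Sects. 3 and 4 study the methods with and without linesearch. Sect. 5 contains applications, and Sect. 6 gives the example behind the necessity statements. We have not optimized the numerical constants, and we report no numerical experiments.

## 2 Preliminaries

Let $T$ be maximally monotone with $S=T^{-1}(0)\neq\emptyset$. The set $S$ is closed and convex. We write $P_S$ for the projection onto $S$ and put

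$$D(x)=\|x-P_Sx\|,\qquad \operatorname{Res}(x)=\|x-J_Tx\|.$$

The resolvent $J_T$ is firmly nonexpansive, and both $D$ and $\operatorname{Res}$ are $1$-Lipschitz. If $\operatorname{Res}(x_n)\to0$, then every weak cluster point of $\{x_n\}$ lies in $S$ (see [2]).

We call $T$ *sharp with modulus* $\sigma>0$ if $\|u\|\ge\sigma$ whenever $u\in Tp$ and $p\notin S$. Examples are subdifferentials of polyhedral convex functions on $\mathbb R^d$ that attain their minimum, and operators with $0\in\operatorname{int}Tx^*$ for some $x^*$.

**Lemma 2.1** [2, Corollary 2.14] *For $x,y\in\mathcal H$ and $\rho\in\mathbb R$,*
$$\|(1-\rho)x+\rho y\|^2=(1-\rho)\|x\|^2+\rho\|y\|^2-\rho(1-\rho)\|x-y\|^2.$$

**Lemma 2.2** *Let $A$ be maximally monotone, $y,c\in\mathcal H$, and $p(\lambda)=J_{\lambda A}(y-\lambda c)$. For $0<\lambda\le\lambda'$,*
$$\|y-p(\lambda)\|\le\|y-p(\lambda')\|\le(\lambda'/\lambda)\|y-p(\lambda)\|.$$

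*Proof* Put $a=y-p(\lambda)$ and $a'=y-p(\lambda')$. Monotonicity gives $\langle a/\lambda-a'/\lambda',a'-a\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|a'\|-\|a\|)(\|a'\|/\lambda'-\|a\|/\lambda)\le0$, which implies both bounds. □

**Lemma 2.3** *Let $T$ be sharp with modulus $\sigma$. If $p\notin S$, $u\in Tp$ and $\nu=(p-P_Sp)/D(p)$, then $\langle u,\nu\rangle\ge\sigma$.*

*Proof* Let $w=P_Sp$, $0<\theta<\sigma$ and $w'=J_T(w+\theta\nu)$. Since $J_Tw=w$, firm nonexpansiveness yields
$$\|w'-w\|^2+\|w+\theta\nu-w'\|^2\le\theta^2.$$
The vector $w+\theta\nu-w'\in Tw'$ has norm less than $\sigma$, so $w'\in S$. As $P_S(w+\theta\nu)=w$, this norm is at least $\theta$. Hence $w'=w$ and $\theta\nu\in Tw$. Monotonicity gives $\langle u,\nu\rangle\ge\theta$, and we let $\theta\uparrow\sigma$. □

## 3 A Relaxed Inertial Method with Linesearch

We work under the following hypotheses.

**Assumption A**

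- A1. $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone.
- A2. $B:\mathcal H\to2^{\mathcal H}$ is maximally monotone, has full domain, and maps bounded sets to bounded sets.
- A3. $S=(A+B)^{-1}(0)$ is nonempty.

In finite dimension the boundedness in A2 is automatic. The sum $T=A+B$ is maximally monotone [2, Corollary 24.4]. We fix an arbitrary selection $b(x)\in Bx$.

**Algorithm 3.1** [Relaxed inertial method with linesearch]

**Initialization:** Take $x_{-1},x_0\in\mathcal H$, $r_0,\gamma_0>0$ and $\{\alpha_n\}\subset[10,+\infty)$. Set
$$\rho_n=\frac1{\alpha_{n+1}+2},\qquad \mu_n=\frac{\sqrt{\rho_n}}2.$$

**Iterative steps:**

1. Compute $y_n=x_n+\alpha_n(x_n-x_{n-1})$ and $p_n=J_{\lambda_nA}(y_n-\lambda_nb(x_n))$, where $\lambda_n$ is the largest element of $\{\gamma_n,\gamma_n/2,\gamma_n/4,\dots\}$ for which
$$\lambda_n\|b(x_n)-b(p_n)\|\le\mu_n\big[(1-\rho_n)r_n+\rho_n\|x_n-p_n\|\big]. \tag{3.1}$$
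2. Compute $q_n=p_n+\lambda_n(b(x_n)-b(p_n))$ and $x_{n+1}=(1-\rho_n)x_n+\rho_nq_n$.
3. Set $r_{n+1}=(1-\rho_n)r_n+\rho_n\|x_n-p_n\|$ and $\gamma_{n+1}=2\lambda_nr_{n+1}/r_n$.

**Remark 3.2** (i) Putting $\rho_n=1$ formally in Steps 1 and 2 gives (1.1)–(1.2) with $\alpha_2=0$.

(ii) The linesearch is finite. By Lemma 2.2 its trial points stay bounded, so the left side of (3.1) tends to zero with the trial stepsize. The right side is at least $\mu_n(1-\rho_n)r_n>0$.

We restrict the growth of the inertial parameters as follows.

**Condition B** $\quad\alpha_n\le\alpha_{n+1}\le\alpha_n+1$ for all $n\ge0$.

Assumption A and Condition B are in force from now on. They give $\rho_n\le\frac1{12}$, $\mu_n\le\frac16$ and $\sum\rho_n=\infty$. Moreover, $\rho_n$ decreases to a limit $\rho\ge0$. We use the notation

$$e_n=q_n-p_n,\qquad t_n=\|x_n-p_n\|,\qquad s_n=\|x_{n+1}-x_n\|,\qquad u_n=\frac{y_n-q_n}{\lambda_n},$$

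$$E_n(w)=\|x_n-w\|^2+\|y_n-w\|^2+r_n^2,\qquad \delta_n=\|y_n-p_n\|^2+\frac{\rho_n}3(r_n^2+t_n^2).$$

The definitions of $p_n$ and $\rho_n$ give

$$u_n\in Tp_n,\qquad y_{n+1}=\rho_nx_n+(1-\rho_n)q_n=q_n-(x_{n+1}-x_n). \tag{3.2}$$

The test (3.1) reads $\|e_n\|\le\mu_nr_{n+1}$. Since $r_{n+1}^2\le(1-\rho_n)r_n^2+\rho_nt_n^2$, it implies

$$\|e_n\|^2\le\frac{\rho_n}4\Big(r_n^2+\frac{t_n^2}{12}\Big). \tag{3.3}$$

Our first lemma holds however the stepsizes $\lambda_n>0$ are chosen.

**Lemma 3.3** *If (3.3) holds at index $n$, then $\|y_n-q_n\|^2\le2\delta_n$ and, for every $w\in\mathcal H$,*
$$E_{n+1}(w)+2\lambda_n\langle u_n,p_n-w\rangle+\delta_n\le E_n(w). \tag{3.4}$$
*If (3.3) holds for all large $n$, then $E_n(w)$ converges for each $w\in S$, the sequences $\{x_n\},\{y_n\},\{p_n\}$ are bounded, $\sum\delta_n<\infty$, and $r_n\to0$.*

*Proof* The first claim follows from $\|y_n-q_n\|^2\le2\|y_n-p_n\|^2+2\|e_n\|^2$. Expanding the squares, as in Tseng's analysis, gives
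$$\|q_n-w\|^2=\|y_n-w\|^2-2\lambda_n\langle u_n,p_n-w\rangle-\|y_n-p_n\|^2+\|e_n\|^2.$$
By (3.2) and Lemma 2.1,
$$\|x_{n+1}-w\|^2+\|y_{n+1}-w\|^2=\|x_n-w\|^2+\|q_n-w\|^2-2\rho_n(1-\rho_n)\|x_n-q_n\|^2.$$
From $t_n^2\le\frac65\|x_n-q_n\|^2+6\|e_n\|^2$ and $\rho_n\le\frac1{12}$ we get
$$2\rho_n(1-\rho_n)\|x_n-q_n\|^2\ge\tfrac32\rho_nt_n^2-\|e_n\|^2.$$
Combining these relations with the bound on $r_{n+1}^2$, we find
$$E_{n+1}(w)-E_n(w)+2\lambda_n\langle u_n,p_n-w\rangle\le-\|y_n-p_n\|^2-\rho_nr_n^2-\tfrac12\rho_nt_n^2+2\|e_n\|^2.$$
By (3.3), the right side is at most $-\delta_n$. This proves (3.4).

For $w\in S$ the inner product in (3.4) is nonnegative. Hence $E_n(w)$ converges, $\sum\delta_n<\infty$, and the three sequences are bounded. Since $r_{n+1}^2\le r_n^2+3\delta_n$, the sequence $\{r_n\}$ converges. Its limit is zero because $\sum\rho_nr_n^2<\infty$ and $\sum\rho_n=\infty$. □

Fix $w_0\in S$ and put $R_0=\sqrt{E_0(w_0)}$. Let $M>0$ be such that $\|b(x)-b(x')\|\le M/3$ on the closed ball with centre $w_0$ and radius $3R_0$. Let $n_0\ge0$ be the least integer with $2^{n_0}\gamma_0/r_0\ge\mu_0/M$. The algorithm uses none of these quantities.

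**Lemma 3.4** *For all $n\ge n_0$,*
$$\|e_n\|\le\mu_nr_{n+1},\qquad \lambda_n\ge\frac{\mu_nr_n}M,\qquad\|b(x_n)-b(p_n)\|\le M. \tag{3.5}$$
*The first $n$ iterations use at most $2n+O(\log n)$ linesearch trials.*

*Proof* By (3.4), each of $\|x_n-w_0\|$, $\|y_n-w_0\|$ and $\|y_n-p_n\|$ is at most $R_0$. This gives the last inequality in (3.5). The first one is the test (3.1).

Suppose that $\lambda_n<\gamma_n$. By Lemma 2.2, the point produced by the rejected stepsize $2\lambda_n$ lies within $2R_0$ of $y_n$, hence in the ball. Its rejection shows that $2\lambda_nM/3>\mu_n(1-\rho_n)r_n$, so $\lambda_n/r_n\ge\mu_n/M$. If instead $\lambda_n=\gamma_n$ and $n\ge1$, then $\lambda_n/r_n=2\lambda_{n-1}/r_{n-1}$. Since $\mu_n$ is nonincreasing, induction gives
$$\lambda_n/r_n\ge\min\{2^n\gamma_0/r_0,\ \mu_n/M\}.$$
This proves (3.5). If $k$ halvings occur in iterations $0,\dots,n$, then $\lambda_n/r_n=2^{n-k}\gamma_0/r_0$. As $1/\mu_n=O(\sqrt n)$, we obtain $k\le n+O(\log n)$. □

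In the rest of this section, (3.5) is the only property of the stepsizes that we use. It implies $\|e_n\|\le t_n+r_n$, and therefore

$$s_n\le\rho_n(2t_n+r_n)=2(r_{n+1}-r_n)+3\rho_nr_n. \tag{3.6}$$

The idea of the convergence proof is that inertia makes $r_n$ grow while $x_n$ is far from solving (VI), whereas $r_n\to0$. To make this precise we group the iterations.

A *block* is a set $I=\{m,\dots,m'-1\}$ with $m\ge n_0$ and $m'=m+3N$, where $N\ge1$ is an integer and $12N\rho_m\le1$. Its *weight* is $\tau=\sum_{k\in I}\rho_k\le\frac14$, and its *length* is $\ell=\sum_{k\in I}s_k$. We call it *expanding* if $r_{m'}-r_m\ge\sum_{k\in I}\rho_kr_k$.

**Lemma 3.5** *(i) An expanding block satisfies $r_{m'}\ge(1+\frac34\tau)r_m$ and $\ell\le5(r_{m'}-r_m)$.*

*(ii) Any other block satisfies $r_{m'}\ge(1-\tau)r_m$ and $\ell\le5(r_{m'}-r_m)+15\tau r_m$. Moreover, for each $w\in\mathcal H$ it contains an index $k$ such that*
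$$\langle u_k,p_k-w\rangle\le\frac{240M\,(\|x_m-w\|+6r_m)}{N\sqrt{\rho_m}}, \tag{3.7}$$
$$\|p_k-x_m\|\le23r_m+\Big(6N\sum_{h\in I}\delta_h\Big)^{1/2}. \tag{3.8}$$

*Proof* For $m\le k\le m'$ we have $r_k\ge(1-\tau)r_m\ge\frac34r_m$. Condition B gives $1/\rho_k\le1/\rho_m+3N$, so $\rho_k\ge\frac45\rho_m$. Part (i) follows from the definition and (3.6).

Now let $I$ be nonexpanding. Since $r_{m'}-r_m=\sum_I\rho_k(t_k-r_k)$, we have $\sum_I\rho_kt_k<2\sum_I\rho_kr_k$. Thus $\bar r=\max_{m\le k\le m'}r_k$ satisfies $\bar r\le r_m+2\tau\bar r$. Consequently
$$\bar r\le2r_m,\qquad \sum_I\rho_kt_k\le4\tau r_m,\qquad \ell\le10\tau r_m\le3r_m.$$
The stated bound on $\ell$ follows because $r_{m'}-r_m\ge-\tau r_m$.

On each third of $I$, the numbers $\rho_k$ sum to at least $\frac45N\rho_m\ge\tau/4$. So there are $i$ in the first third and $j$ in the last third with $t_i,t_j\le16r_m$. Since $\|e_i\|,\|e_j\|\le r_m$, the points $x_i,q_i,x_j,q_j$ lie within $20r_m$ of $x_m$. By convexity, so do $x_{i+1},y_{i+1},x_{j+1},y_{j+1}$. Any two points $a,a'$ within $20r_m$ of $x_m$ satisfy
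$$\|a-w\|^2-\|a'-w\|^2\le400r_m^2+80r_m\|x_m-w\|.$$
Summing (3.4) over $i<k\le j$ therefore gives
$$\sum_{i<k\le j}\lambda_k\langle u_k,p_k-w\rangle\le\tfrac12\big(E_{i+1}(w)-E_{j+1}(w)\big)\le80r_m(\|x_m-w\|+6r_m).$$
The sum has at least $N$ terms, and $\lambda_k\ge\sqrt{\rho_m}\,r_m/(3M)$ by (3.5). Hence (3.7) holds for some $k\in(i,j]$. By (3.2),
$$p_k-q_i=(p_k-y_k)+\sum_{i<h<k}(q_h-y_h)-(x_k-x_i).$$
Here $\|x_k-x_i\|\le3r_m$, and the term with index $h$ or $k$ has norm at most $\sqrt{2\delta_h}$ or $\sqrt{2\delta_k}$. The Cauchy–Schwarz inequality gives (3.8). □

We can now prove the first main result.

**Theorem 3.6** *Under Assumption A and Condition B, Algorithm 3.1 satisfies*
$$\limsup_{n\to\infty}\|x_n-J_{A+B}x_n\|\le24000\,M\sqrt\rho,\qquad\text{where }\rho=\lim_{n\to\infty}\frac1{\alpha_n+2}.$$
*If $\alpha_n\to\infty$, then $\{x_n\}$ converges weakly to a solution of (VI).*

*Proof* Fix $\eta>24000M\sqrt\rho$ and put $K=1000M/\eta$. Choose $m_0\ge n_0$ such that $24K\sqrt{\rho_m}\le1$ and $r_m\le\eta/92$ for all $m\ge m_0$.

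Split the indices from $m_0$ onwards into consecutive blocks starting at $m_0<m_1<\cdots$, using $N=\lceil K/\sqrt{\rho_m}\,\rceil$ for the block that starts at $m$. This is admissible because $N\le\max\{1,2K/\sqrt{\rho_m}\}$. The same bound gives $\tau\le3K_1/N$ with $K_1=\max\{1,4K^2\}$. Call a block *exceptional* if it is nonexpanding and its first index $m$ satisfies $\operatorname{Res}(x_m)\ge\eta$.

We first show that the exceptional blocks have finite total weight. For such a block, let $w=J_Tx_m$ and $v=x_m-w\in Tw$. Then $\|v\|\ge\eta\ge6r_m$. Take $k$ from Lemma 3.5(ii). Monotonicity and (3.7) yield
$$\|v\|^2-\|v\|\,\|p_k-x_m\|\le\langle v,p_k-w\rangle\le\langle u_k,p_k-w\rangle\le\frac{480M}K\|v\|\le\frac\eta2\|v\|.$$
So $\|p_k-x_m\|\ge\eta/2$. Since $23r_m\le\eta/4$, inequality (3.8) gives
$$\sum_{h\in I}\delta_h\ge\frac{\eta^2}{96N}\ge\frac{\eta^2}{288K_1}\,\tau.$$
As $\sum\delta_h<\infty$, the total weight $\Theta$ of the exceptional blocks is finite.

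Given $a\geq0$, let $c\ge a$ be the first index with $\operatorname{Res}(x_{m_c})<\eta$. Such an index exists. Otherwise every block from $m_a$ onwards would be expanding or exceptional. By Lemma 3.5, all later values $r_{m_j}$ would then be at least $r_{m_a}\prod(1-\tau)>0$, where the product runs over the exceptional blocks. This contradicts $r_n\to0$.

Each block between $m_a$ and $m_c$ is expanding or exceptional. Adding their lengths, we get
$$\|x_{m_a}-x_{m_c}\|\le(5+15\Theta)\sup_{n\ge m_a}r_n,$$
which tends to zero as $a\to\infty$. By Lemma 3.5, the lengths of the individual blocks also tend to zero. Since $\operatorname{Res}$ is $1$-Lipschitz, $\limsup\operatorname{Res}(x_n)\le\eta$. This proves the first claim.

If $\alpha_n\to\infty$, then $\operatorname{Res}(x_n)\to0$, so all weak cluster points of the bounded sequence $\{x_n\}$ lie in $S$. Let $w,w'$ be two of them and put $z_n=(x_n+y_n)/2$. Since $E_n(w)-E_n(w')$ converges, so does $\langle z_n,w-w'\rangle$. By (3.2),
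$$x_{n+1}=(1-2\rho_n)x_n+2\rho_nz_{n+1}.$$
Because $\sum\rho_n=\infty$, the sequence $\langle x_n,w-w'\rangle$ converges as well. Hence $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. □

The second main result concerns sharp problems. Put $V_n=\inf_{w\in S}E_n(w)$.

**Theorem 3.7** *Let Assumption A and Condition B hold, and let $A+B$ be sharp with modulus $\sigma$. Suppose that $\alpha_{n_1+1}+2\ge3600(M/\sigma)^2$ for some $n_1\ge n_0$, and put $R=\sqrt{V_{n_1}}$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to some $x^*\in S$, and*
$$\|x_n-x^*\|\le3R\Big(\frac R{r_{n_1}}\Big)^{1/33}\exp\Big(-\frac1{66}\sum_{k=n_1}^{n-1}\rho_k\Big),\qquad n\ge n_1. \tag{3.9}$$

*Proof* Throughout, $n\ge n_1$, so $\sqrt{\rho_n}\le\sigma/(60M)$. By (3.4), $V_{n+1}\le V_n-\delta_n$. Call $n$ a *far* index if $D(p_n)>M\|e_n\|/\sigma$, and a *near* index otherwise.

Let $n$ be far, $w=P_Sp_n$ and $\nu=(p_n-w)/D(p_n)$. Lemma 2.3 gives
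$$D(y_n)\ge\langle y_n-w,\nu\rangle\ge\langle q_n-w,\nu\rangle+\lambda_n\sigma.$$
Using $\|e_n\|\le\lambda_nM$, we also have
$$D(q_n)\le\frac{\|q_n-w\|^2+D(p_n)^2}{2D(p_n)}=\langle q_n-w,\nu\rangle+\frac{\|e_n\|^2}{2D(p_n)}\le\langle q_n-w,\nu\rangle+\frac{\lambda_n\sigma}2.$$
By (3.5), $\lambda_n\sigma/2\ge15\rho_nr_n$. Together with (3.2), this shows that
$$D(y_{n+1})\le D(y_n)-15\rho_nr_n+s_n\qquad\text{if $n$ is far.} \tag{3.10}$$

If $n$ is near, then $D(p_n)\le r_{n+1}/120$. Also $\|e_n\|\le r_{n+1}/6$ and $s_n\le\rho_nt_n+\rho_n\|e_n\|\le\frac{73}{72}r_{n+1}$. Therefore
$$D(y_{n+1})\le D(p_n)+\|e_n\|+s_n\le2r_{n+1}\qquad\text{if $n$ is near.} \tag{3.11}$$

Let $n_2\le\infty$ be the first near index. To bound it, set
$$\chi_n=D(x_n)-D(y_n)+4r_n,\qquad Q_n=\max\{\chi_n,0\}+2r_n.$$
For $n<n_2$, relations (3.6) and (3.10) give $\chi_{n+1}\ge\chi_n+9\rho_nr_n$. Since $\|x_{n+1}-y_{n+1}\|\le\|x_n-q_n\|\le t_n+r_{n+1}$, we also have
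$$3r_{n+1}-t_n\le\chi_{n+1}\le5r_{n+1}+t_n.$$
There are three cases.

- If $\chi_{n+1}\le0$, then $t_n\ge3r_{n+1}\ge2r_n$. Hence $r_{n+1}\ge(1+\rho_n)r_n$ and $Q_{n+1}\ge(1+\rho_n)Q_n$.
- If $\chi_n\ge0$, then $\chi_n\le\chi_{n+1}\le5r_n+2t_n$. Hence $Q_{n+1}-Q_n\ge\rho_n(7r_n+2t_n)\ge\rho_nQ_n$.
- The case $\chi_n<0<\chi_{n+1}$ occurs at most once, and then $Q_{n+1}\ge(1-\rho_n)Q_n\ge\frac12(1+\rho_n)Q_n$.

As $Q_{n_1}\ge2r_{n_1}$, it follows that for every finite $n\le n_2$,
$$r_{n_1}\prod_{k=n_1}^{n-1}(1+\rho_k)\le Q_n\le D(x_n)+6r_n\le7R.$$
Thus $n_2$ is finite. Using $1+\rho_k\ge e^{\rho_k/2}$, we obtain
$$\sum_{k=n_1}^{n_2}\rho_k\le2\ln\frac{7R}{r_{n_1}}+\frac1{12}. \tag{3.12}$$

By (3.6) and (3.10), the quantity $D(y_n)-2r_n$ decreases at far indices. With (3.11), this gives $D(y_n)\le2r_n$ for all $n>n_2$. For these $n$,
$$V_n\le E_n(P_Sy_n)\le(2r_n+t_n+\|y_n-p_n\|)^2+5r_n^2\le11\big(r_n^2+t_n^2+\|y_n-p_n\|^2\big)\le\frac{33\,\delta_n}{\rho_n}.$$
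Hence $V_{n+1}\le(1-\rho_n/33)V_n$ for $n>n_2$.

Finally, for $k\ge n$ and $w\in S$ we have $\|x_k-x_n\|\le2\sqrt{E_n(w)}$, so $\|x_k-x_n\|\le2\sqrt{V_n}$. The sequence therefore converges to some $x^*$, which lies in $S$ because $D(x_n)^2\le V_n\to0$. The bound $\|x_n-x^*\|\le2\sqrt{V_n}$, the decay of $V_n$ and (3.12) give (3.9). □

**Remark 3.8** A constant parameter $\alpha\geq10$ with $\alpha+2\ge3600(M/\sigma)^2$ gives linear convergence. If $\alpha_n\to\infty$, the hypothesis on $n_1$ is eventually met on every sharp problem. For example, $\alpha_n=10+\ln(n+1)$ yields
$$\|x_n-x^*\|=O\big(e^{-n/(67\ln n)}\big).$$
Slower growth of $\alpha_n$ brings the rate arbitrarily close to a linear one.

## 4 A Relaxed Inertial Method without Linesearch

We now replace the linesearch by an explicit quotient. This requires a growth condition: for some $c_0,c_1\ge0$,

$$\|b(x)-b(x')\|\le c_0+c_1\|x-x'\|\qquad\text{for all }x,x'\in\mathcal H. \tag{4.1}$$

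It holds when $B$ is the sum of a Lipschitz operator and an operator with bounded range. The constants need not be known.

**Algorithm 4.1** [Relaxed inertial method without linesearch]

**Initialization:** Take $x_{-1},x_0,r_0,\alpha_n,\rho_n,\mu_n$ as in Algorithm 3.1, and $\beta_0>0$.

**Iterative steps:**

1. Set $\lambda_n=\mu_n\min\{r_n,r_0\}/(2\beta_n)$.
2. Compute $y_n,p_n,q_n,x_{n+1},r_{n+1}$ by the formulas of Algorithm 3.1, with no test.
3. Set $\beta_{n+1}=\max\{\beta_n,\|b(x_n)-b(p_n)\|\}$.

**Lemma 4.2** *Under (4.1), $\beta_n$ has a finite limit $\beta$, and (3.5) holds with $M=2\beta$ for all $n$ beyond some index $n_0$.*

*Proof* Suppose that $\beta_n\to\infty$. By (4.1),
$$\|e_n\|\le\frac{\mu_n}{2\beta_n}(c_0r_n+c_1r_0t_n),$$
so (3.3) holds for all large $n$. Lemma 3.3 shows that $\{x_n\}$ and $\{p_n\}$ are bounded. Then $\{\beta_n\}$ is bounded, a contradiction.

Thus $\beta_n\uparrow\beta<\infty$. For large $n$ we have $\|b(x_n)-b(p_n)\|\le\beta_{n+1}\le\frac32\beta_n$, and hence $\|e_n\|\le\frac34\mu_nr_n\le\mu_nr_{n+1}$. Lemma 3.3 now gives $r_n\to0$. So eventually $r_n\le r_0$ and $\lambda_n\ge\mu_nr_n/(2\beta)$. □

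The proofs of Theorems 3.6 and 3.7 use the stepsizes only through (3.5), so we obtain the following result.

**Theorem 4.3** *Under Assumption A, Condition B and (4.1), Theorems 3.6 and 3.7 hold for Algorithm 4.1, with $M$ and $n_0$ from Lemma 4.2. In particular, its iterates converge weakly to a solution of (VI) if $\alpha_n\to\infty$.*

## 5 Applications

We state two consequences for Algorithm 3.1, with Condition B in force.

### 5.1 Sum of two nonsmooth functions

**Problem 5.1** Let $f:\mathcal H\to\mathbb R$ be convex and Lipschitz on bounded sets, and let $g$ be proper, convex and lower semicontinuous. Minimize $F=f+g$, assuming that a minimizer exists.

Assumption A holds with $A=\partial g$ and $B=\partial f$, and $T=\partial F$. The algorithm uses proximal steps for $g$ and subgradients of $f$, but no function values.

**Theorem 5.2** *For Problem 5.1, the following hold.*

*(i) If $\alpha_n\to\infty$, then $\{x_n\}$ converges weakly to a minimizer.*

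*(ii) If $F-\min F\ge\sigma D$ for some $\sigma>0$, then (3.9) holds for every $n_1$ as in Theorem 3.7.*

*(iii) If $\alpha_n\equiv\alpha$, there is an index $k\le7n_0+(\alpha+2)(1+3\ln(R_0/r_0))$ with*
$$F(p_k)-\min F\le\frac{40320\,MR_0}{\sqrt{\alpha+2}}.$$

*Proof* Part (i) is Theorem 3.6. For (ii), any $u\in\partial F(p)$ satisfies $\sigma D(p)\le F(p)-\min F\le\|u\|D(p)$, so $T$ is sharp.

For (iii), use consecutive blocks from $n_0$ with $N=\lfloor1/(12\rho)\rfloor\ge1/(24\rho)$. Each has at most $1/(4\rho)$ indices and weight at least $\frac18$. An expanding block thus multiplies $r_n$ by at least $35/32>e^{1/12}$. We have $r_{n_0}\ge e^{-2\rho n_0}r_0$, and $r_n\le R_0$ for all $n$. So at most $12\ln(R_0/r_0)+24\rho n_0$ blocks precede the first nonexpanding one. In that block, apply (3.7) with $w=w_0$ and use $F(p_k)-\min F\le\langle u_k,p_k-w_0\rangle$. □

### 5.2 Nonsmooth saddle point problem

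**Problem 5.3** Let $C_1,C_2$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1,\mathcal H_2$. Let $\Phi:\mathcal H_1\times\mathcal H_2\to\mathbb R$ be convex-concave and Lipschitz on bounded sets. Find a saddle point of $\Phi$ on $C_1\times C_2$, assuming that one exists.

Let $A$ be the normal cone operator of $C_1\times C_2$, and let $B=\partial_1\Phi\times\partial_2(-\Phi)$. The operator $B$ is maximally monotone [17], has full domain, and is bounded on bounded sets. The zeros of $A+B$ are the saddle points, so Theorem 3.6 applies.

**Theorem 5.4** *If $\alpha_n\to\infty$, the iterates of Algorithm 3.1 for Problem 5.3 converge weakly to a saddle point.*

Neither ergodic averaging, regularization nor strict convexity is required.

## 6 An Illustration: Bounded Inertia Is Not Enough

Let $\mathcal H=\mathbb R^2$, with points $(\xi,\zeta)$, and let $\sigma>0$. Let $A$ be the normal cone operator of $\{0\}\times[0,\infty)$, and let $B$ be the subdifferential of $|\xi|+\sigma\zeta$. We use the selection $b(\xi,\zeta)=(\operatorname{sign}\xi,\sigma)$ with $\operatorname{sign}0=0$.

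Then $S=\{(0,0)\}$, and $T(0,\zeta)=\mathbb R\times\{\sigma\}$ for $\zeta>0$. So $T$ is sharp with modulus $\sigma$, and we may take $M=6$ in Sect. 3.

**Proposition 6.1** *Let $\{\alpha_n\}$ be bounded and $0<\sigma\le\sqrt\rho$. Start Algorithm 3.1, or Algorithm 4.1 with $\beta_0\ge1$, from $x_{-1}=x_0=(\xi_0,\zeta_0)$, where $\xi_0>0$ and $\zeta_0\ge1+4\max\{r_0,3\xi_0\}$. Then $x_n$ converges to a point $\bar x\notin S$ with $\operatorname{Res}(\bar x)=\sigma$.*

*Proof* Write $x_n=(\xi_n,\zeta_n)$, and put
$$v_n=\alpha_n(\zeta_{n-1}-\zeta_n),\qquad h_n=\min\{\zeta_n,\ v_n+\sigma\lambda_n\}.$$
By induction, $\xi_n>0$ and $\zeta_n,v_n,h_n\ge0$, while $p_n=(0,\zeta_n-h_n)$ and $b(x_n)-b(p_n)=(1,0)$. The iteration becomes
$$\xi_{n+1}=(1-\rho_n)\xi_n+\rho_n\lambda_n,\qquad\zeta_{n+1}=\zeta_n-\rho_nh_n,\qquad v_{n+1}=(1-2\rho_n)h_n.$$
In both algorithms $\lambda_n\le\mu_nr_{n+1}$, so $\sigma\lambda_n\le\frac12\rho_nr_{n+1}$.

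Let $Z_n=\max\{r_n,3\xi_n,3v_n\}$. From $t_n\le\xi_n+h_n$ we get
$$r_{n+1}\le(1-\tfrac13\rho_n)Z_n+\tfrac12\rho_n^2r_{n+1},$$
and hence $r_{n+1}\le(1-\frac14\rho_n)Z_n$. It follows that
$$3\xi_{n+1}\le(1-\tfrac12\rho_n)Z_n,\qquad3v_{n+1}\le(1-2\rho_n)(1+\tfrac32\rho_n)Z_n\le(1-\tfrac12\rho_n)Z_n.$$
Thus $Z_{n+1}\le(1-\frac14\rho_n)Z_n$. Since $h_n\le Z_n$, we obtain $\sum\rho_nh_n\le4Z_0$. Therefore $x_n\to\bar x=(0,\bar\zeta)$ with $\bar\zeta\ge1$, and $J_T\bar x=(0,\bar\zeta-\sigma)$. □

Taking $\sigma=\sqrt\rho$ shows that the bound in Theorem 3.6 has the right order. For constant inertia, Algorithm 3.1 fails on this problem when $\alpha+2\le(M/\sigma)^2/36$, so the threshold in Theorem 3.7 also has the right order. Combining the proposition with Theorem 3.6 answers the question posed in the introduction.

**Corollary 6.2** *Let $\{\alpha_n\}\subset[10,\infty)$ satisfy Condition B. Algorithm 3.1 converges weakly to a solution for every problem satisfying Assumption A, every selection and all initial data if and only if $\alpha_n\to\infty$.*

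**Remark 6.3** The unrelaxed method (1.1)–(1.2), with $\alpha_2=0$, $0\le\alpha_1<1$ and $0<\mu<1$, also stalls on this example. Start from $x_{-1}=x_0=(\xi_0,\zeta_0)$ with $\xi_0,\zeta_0>0$, and put $h_n=\zeta_n-\zeta_{n+1}\geq0$ and $h_{-1}=0$. Then
$$\xi_{n+1}=\lambda_n,\qquad h_n\le\alpha_1h_{n-1}+\sigma\lambda_n,\qquad\lambda_n\le\mu(\xi_n+h_n).$$
So $\Lambda_n=\sum_{k\le n}\lambda_k$ satisfies
$$\sum_{k\le n}h_k\le\frac{\sigma\Lambda_n}{1-\alpha_1},\qquad\Lambda_n\le\mu\xi_0+\mu\Big(1+\frac\sigma{1-\alpha_1}\Big)\Lambda_n.$$
If $\sigma<(1-\alpha_1)(1-\mu)/\mu$, the total displacement $\sum h_k$ is bounded independently of $\zeta_0$. For large $\zeta_0$, the iterates therefore stay away from the solution, although every linesearch terminates.
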